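# High-Accuracy Estimation of Clustered Multiple Gaussian Graphical Models with a Fixed Number $p\ge3$ of Features Is Equivalent to Sparse Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the worst-case cost of estimating $K$ Gaussian graphical models under the sparse all-pairs fusion penalty grows with $K$, when running times must be polynomial in the number of bits of precision. For every fixed number $p\ge3$ of features, we prove that the problem is equivalent to general sparse linear programming under nearly linear time reductions. For $p=2$ it can be solved in nearly linear time. The upper bound rests on a decoupling rule valid for all positive tuning parameters and all covariance matrices with positive diagonal: one common center determines $K$ independent problems whose solutions approximate the joint estimates within a spectral factor $4p+2$. The lower bound builds a flow network from ill-conditioned $3\times3$ covariance matrices and uses the clusters as its wires. With four features, deciding exactly whether one edge can be screened out is already as hard as approximate linear feasibility.

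**Keywords:** Gaussian graphical model, clustered structure, screening rule, linear programming, fine-grained complexity

## 1 Introduction

A Gaussian graphical model records conditional independence in the zeros of a precision matrix. When the same $p$ features are observed in $K$ related classes, the $K$ precision matrices are usually estimated together. Let $S^1,\dots,S^K$ be positive semidefinite matrices with positive diagonals, let $\mu_1,\mu_2>0$, and write $|Y|_1=\sum_{i\ne j}|Y_{ij}|$. The clustered multiple Gaussian graphical models (cMGGMs) of Wang, Liu and Liu [1] use the all-pairs penalty of Danaher et al. [2] and minimize

$$
F(\Theta)=\sum_{k=1}^K\Big(-\log\det\Theta^k+\langle S^k,\Theta^k\rangle+\mu_1|\Theta^k|_1\Big)+\mu_2\sum_{k<l}|\Theta^k-\Theta^l|_1 \tag{1}
$$

over positive definite $\Theta^1,\dots,\Theta^K$.

Algorithms for this model and for its sequentially fused variant include ADMM [2], a proximal Newton method [3], and semismooth Newton methods [1, 4]. The proximal mapping of the all-pairs penalty is computed by sorting and isotonic regression [5], so the basic operations of these methods cost nearly linear time in $K$. Their convergence theory does not bound the total work in terms of $K$ and the precision alone. Screening rules [1, 2, 3, 6] find the common diagonal blocks of the solution in advance. These rules lose their effect for small tuning parameters, and [1] asks for efficient rules that apply more widely.

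We address both issues: how fast (1) can be solved as $K$ grows, and whether exact screening can go beyond blocks at comparable cost. We compare two tasks.

- **cMGGM$(K,p,L)$.** The data are rationals whose numerators and denominators have at most $L$ bits, where $L\ge\log_2(Kp)$. Find $\Theta$ with $F(\Theta)\le\min F+2^{-L}$.
- **LP$(N,L)$.** The data are an integer matrix $A$ and an integer vector $b$, with entries at most $2^L$ in absolute value. The numbers of rows, columns and nonzeros of $A$ are at most $N\le2^L$. Either find $x\in[0,1]^n$ with $\|Ax-b\|_\infty\le2^{-L}$, or correctly report that $Ax=b$ has no solution in $[0,1]^n$.

Bounded linear optimization reduces to the second task by scaling, slack variables and bisection. General solvers run in about matrix multiplication time [7, 8], and we know of no algorithm that is subquadratic in $N$. Even for sparse, polynomially conditioned linear systems, nearly quadratic bit complexity is recent [9].

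The existing general tools do not give an equivalence. Proximal path following [10] uses a number of subproblems proportional to the square root of the barrier parameter, which here is $\sqrt{Kp}$. Second-order cone programs have compact polyhedral approximations [11], but the $3\times3$ semidefinite cone has no second-order cone representation [12]. For the opposite direction, the closest work is the reduction of linear programming to two-commodity flow by Itai [13], and its nearly linear time version by Ding, Kyng and Zhang [14]. There the network is part of the input. In (1) every pair of classes is coupled in the same way, so the network has to be created by the covariance matrices.

Our contributions are the following.

1. **Decoupling.** There is one matrix $M$ such that each estimate $\hat\Theta^k$ is within a spectral factor $4p+2$ of a single-graph estimate shrunk toward $M$ (Theorem 1). No assumption on conditioning or on the sizes of $\mu_1,\mu_2$ is needed.
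2. **Upper bounds.** cMGGM$(K,p,L)$ reduces to $(pL)^{O(1)}$ linear programs of size $K(pL)^{O(1)}$ (Theorem 2). For $p=2$, a classical thresholding technique solves it in time $KL^{O(1)}$ (Proposition 3).
3. **Lower bounds.** LP$(N,L)$ reduces to one instance of (1) with three features and $O(NL)$ classes (Theorem 5). Its decision version reduces to the exact screening of one edge with four features (Theorem 6). These instances have condition numbers up to $2^{O(L)}$.

Consequently, for each fixed $p\ge3$, the exponent of $K$ in the complexity of the cMGGMs equals the exponent of $N$ in that of sparse linear programming (Theorem 7).

Section 2 collects preliminary facts. Section 3 proves the decoupling rule, and Section 4 turns it into an algorithm. Section 5 contains the lower bounds and the equivalence. Section 6 concludes.

**Notation.** We write $\Theta_{[ij]}=(\Theta^1_{ij},\dots,\Theta^K_{ij})$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, also for tuples of matrices. The vector $\mathbf 1$ has all entries equal to one, $e_k$ is a coordinate vector, $t_+=\max(t,0)$, and $\mu=\min(\mu_1,\mu_2)$. The minimizer of (1) is $\hat\Theta$, and $\hat W^k=(\hat\Theta^k)^{-1}$.

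## 2 Preliminaries

### 2.1 Properties of the regularizer

The penalty in (1) is $\sum_{i\ne j}\phi(\Theta_{[ij]})$, where $\phi(\theta)=\mu_1\sum_k|\theta_k|+\mu_2\sum_{k<l}|\theta_k-\theta_l|$. By [1, Lemma 3.3], the set $\mathcal Z=\partial\phi(0)$ is

$$
\mathcal Z=\Big\{x\in\mathbb R^K:\ \Big|\sum_{k\in U}x_k\Big|\le|U|\mu_1+|U|(K-|U|)\mu_2\ \text{ for all }U\subseteq\{1,\dots,K\}\Big\}.
$$

Moreover, $\partial\phi(\theta)$ is the set of maximizers of $\langle\theta,\cdot\rangle$ over $\mathcal Z$. One of its elements is $z(\theta)$, given by

$$
z(\theta)_k=\mu_1\operatorname{sign}\theta_k+\mu_2\sum_l\operatorname{sign}(\theta_k-\theta_l).
$$

**Lemma 2.1.** *Let $\theta$ have positive entries. If $z(\theta)+x\in\mathcal Z$, then $\sum_{k\in U}x_k\le0$ for every superlevel set $U=\{k:\theta_k\ge t\}$. The converse holds when $K\|x\|_\infty\le\mu$.*

*Proof.* At $z(\theta)$, the two inequalities indexed by a nonempty $U$ have slacks

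$$
\mu_1|U|(1\mp1)+\mu_2\sum_{k\in U,\ l\notin U}\big(1\mp\operatorname{sign}(\theta_k-\theta_l)\big).
$$

A slack is zero exactly when the upper sign is taken and $U$ is a superlevel set. Every other slack is at least $\mu$. ∎

The next lemma is a dual form of the sorting network formulation of Goemans [15].

**Lemma 2.2.** *The function $\sum_{k<l}|\theta_k-\theta_l|$ is the minimum of a linear function of auxiliary variables, subject to linear constraints in those variables and $\theta$ that have $O(K\log^2(2K))$ nonzeros.*

*Proof.* Let $w_i=K+1-2i$. The function equals the maximum of $\langle w',\theta\rangle$ over the permutations $w'$ of $w$. Take Batcher's network [16], which sorts into decreasing order with $O(K\log^2(2K))$ comparators. Feed it $\theta$, and relax each comparator $(a,b)\mapsto(a',b')$ to

$$
a'+b'=a+b,\qquad a'\ge a,\qquad a'\ge b .
$$

Minimize $\langle w,y\rangle$, where $y$ is the output. Exact sorting attains the desired value.

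For the reverse inequality, run the exact network on any $w'$. At a comparator that receives weights $\alpha,\beta$, we have $\max(\alpha,\beta)a'+\min(\alpha,\beta)b'\ge\alpha a+\beta b$. Hence $\langle w,y\rangle\ge\langle w',\theta\rangle$. ∎

The same argument shows that violating each constraint by $\varepsilon$ lowers the value by at most $K^{O(1)}\varepsilon$.

### 2.2 Properties of the log-determinant function

**Lemma 2.3.** *Consider $F$, or one summand of its first sum, plus nonnegative multiples of terms $|\Theta^k-M|_1$ with fixed symmetric matrices $M$. This function has a unique minimizer. If there is at most one added term per class and all data have at most $\Lambda\ge L$ bits, then the eigenvalues of the minimizer lie between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$.*

*Proof.* Put $t=2^{-2L}$, so that $t|S^k_{ij}|\le\mu_1$. For $Y\succeq0$,

$$
\langle S^k,Y\rangle+\mu_1|Y|_1\ge\big\langle(1-t)S^k+t\operatorname{Diag}(S^k),Y\big\rangle\ge2^{-3L}\operatorname{tr}Y .
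$$

So the sublevel sets are compact, and strict convexity gives uniqueness. Comparison with the value at the identity gives the upper bound. The diagonal is not penalized, so the inverse of the $k$-th matrix of the minimizer has trace $\operatorname{tr}S^k$. This gives the lower bound. ∎

The optimality conditions of (1) are

$$
\hat W_{[ii]}=S_{[ii]},\qquad \hat W_{[ij]}-S_{[ij]}\in\partial\phi(\hat\Theta_{[ij]})\quad(i\ne j). \tag{2}
$$

Call a positive definite tuple $W$ *dual feasible* if $W_{[ii]}=S_{[ii]}$ and $W_{[ij]}-S_{[ij]}\in\mathcal Z$ for $i\ne j$. For such $W$, (2) gives $\langle\hat\Theta,W-\hat W\rangle\le0$. By concavity, $\hat W$ therefore maximizes $\sum_k\log\det W^k$ over the dual feasible tuples.

Let $V$ and $V+\Delta$ be positive definite tuples. Let $t_j$ run over the eigenvalues of all the matrices $(V^k)^{-1}\Delta^k$, and put

$$
\|\Delta\|_V^2=\sum_jt_j^2,\qquad \Omega_V(\Delta)=\sum_j\big(t_j-\log(1+t_j)\big).
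$$

Then

$$
\sum_k\log\det(V^k+\Delta^k)-\sum_k\log\det V^k=\langle V^{-1},\Delta\rangle-\Omega_V(\Delta). \tag{3}
$$

The function $t-\log(1+t)$ is at least $\min(t^2,1)/4$, and it is at most $t^2$ for $t\ge-1/2$. Hence

$$
\|\Delta\|_V\le\tfrac12\ \Rightarrow\ \Omega_V(\Delta)\le\|\Delta\|_V^2,\qquad
\Omega_V(\Delta)<\tfrac14\ \Rightarrow\ \|\Delta\|_V^2\le4\Omega_V(\Delta). \tag{4}
$$

By (2) and (3), $F(\Theta)-F(\hat\Theta)\ge\Omega_{\hat\Theta}(\Theta-\hat\Theta)$. Thus, for $\gamma<1/4$,

$$
F(\Theta)\le F(\hat\Theta)+\gamma\quad\Rightarrow\quad\|\Theta-\hat\Theta\|_{\hat\Theta}\le2\sqrt\gamma. \tag{5}
$$

## 3 A decoupling rule for the cMGGMs

The screening rule of [1] separates the features. The rule in this section separates the classes. It starts from a stability property that involves no condition number.

**Lemma 3.1.** *Let $\psi_1,\psi_2$ be finite convex functions on the symmetric matrices with $|\psi_1-\psi_2|\le d$ everywhere. If $Y_i$ minimizes $-\log\det+\psi_i$ for $i=1,2$, then*

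$$
(2d+2)^{-1}Y_2\prec Y_1\prec(2d+2)Y_2 .
$$

*Proof.* Since $Y_1^{-1}\in\partial\psi_1(Y_1)$, we have $\langle Y_1^{-1},Y_2-Y_1\rangle\le\psi_1(Y_2)-\psi_1(Y_1)$. Add the same inequality with the indices exchanged. The eigenvalues $\lambda_j$ of $Y_2^{-1}Y_1$ then satisfy $\sum_j(\lambda_j+\lambda_j^{-1}-2)\le2d$. Each summand is nonnegative, and the claim follows. ∎

A *center* is a symmetric matrix $M$ with zero diagonal. Define the spread of $\Theta$ about $M$ by

$$
d(\Theta,M)=\mu_2\sum_{l=1}^K|\Theta^l-M|_1 .
$$

For $s\in[0,1]$, let $Y^k(M,s)$ be the minimizer of the single-graph objective

$$
-\log\det Y+\langle S^k,Y\rangle+\mu_1|Y|_1+(1+s)K\mu_2|Y-M|_1. \tag{6}
$$

Let $\Theta_s$ be the minimizer of $F_s=F+sK\,d(\cdot,M)$. In particular, the choice $s=0$ gives $\hat\Theta$.

**Lemma 3.2.** *Let $\Theta$ be any symmetric tuple, put $d=d(\Theta,M)$, and define*

$$
\psi^k_\Theta(Y)=\langle S^k,Y\rangle+\mu_1|Y|_1+\mu_2\sum_{l=1}^K|Y-\Theta^l|_1+sK\mu_2|Y-M|_1 .
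$$

*The minimizer of $-\log\det+\psi^k_\Theta$ lies strictly between $(2d+2)^{-1}Y^k(M,s)$ and $(2d+2)Y^k(M,s)$. If $\Theta=\Theta_s$, this minimizer is $\Theta_s^k$.*

*Proof.* By the triangle inequality, $-\log\det+\psi^k_\Theta$ differs from (6) by at most $d$ everywhere, so Lemma 3.1 applies. If $\Theta=\Theta_s$, then $\Theta^k_s$ minimizes the function with the term $l=k$ omitted. That term is also minimized at $\Theta^k_s$. ∎

**Theorem 1.** *Every instance of (1) has a center $M^*$ with $d(\hat\Theta,M^*)\le2p$. For this center,*

$$
(4p+2)^{-1}Y^k(M^*,0)\prec\hat\Theta^k\prec(4p+2)Y^k(M^*,0),\qquad k=1,\dots,K .
$$

*Proof.* The derivative of $t\mapsto F(t\hat\Theta)$ vanishes at $t=1$. Hence the linear and penalty terms of $F(\hat\Theta)$ sum to $Kp$. They are all nonnegative, so

$$
\frac1K\sum_{l=1}^K\mu_2\sum_{k=1}^K|\hat\Theta^k-\hat\Theta^l|_1\le2p .
$$

Take for $M^*$ the off-diagonal part of a matrix $\hat\Theta^l$ that minimizes the inner sum, and apply Lemma 3.2. ∎

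The proof controls only the average distance between classes, and an individual class may lie very far from $M^*$. The conclusion still holds for every class. This lets us choose one metric per class in which the whole problem is well conditioned.

## 4 An algorithm for the cMGGMs

The algorithm has two levels. The inner level takes a center and solves a well-conditioned surrogate by linear programming. The outer level finds a good center by convex minimization in dimension $p(p-1)/2$.

We use the ellipsoid method in the following form [17, Theorem 4.3.13]. A finite convex function that can be evaluated to any requested accuracy can be minimized over a box to within $\varepsilon$. The number of evaluations, their bit lengths and the remaining work are polynomial in the dimension, the bit length of the box and $\log(1/\varepsilon)$. By Lemma 2.3, the ellipsoid method also solves each problem (6) in time polynomial in $p$ and the precision.

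Throughout this section, $B=14p$ and $C=4B+4$. We call a computation *cheap at precision $\Lambda$* if it uses time $K(p\Lambda)^{O(1)}$ together with $(p\Lambda)^{O(1)}$ calls to LP$\big(K(p\Lambda)^{O(1)},(p\Lambda)^{O(1)}\big)$.

### 4.1 The subproblem for a given center

**Lemma 4.1.** *Let $s\in[0,1]$ and the entries of $M$ have at most $\Lambda\ge L$ bits. There is a tuple $\tilde\Theta$ with the following properties.*

*(a) If $d(\Theta_s,M)\le B$ or $d(\tilde\Theta,M)\le B$, then $\tilde\Theta=\Theta_s$.*

*(b) Computing $\tilde\Theta$ to within $2^{-\Lambda}$ is cheap at precision $\Lambda$.*

*Proof.* Solve the $K$ problems (6) approximately to find dyadic matrices $T_k$, with $O(\Lambda)$ bits per entry, such that

$$
\tfrac12I\preceq T_k^\top Y^k(M,s)T_k\preceq2I .
$$

Let $g(t)=-\log t$ on $[1/C,C]$, and extend $g$ to $\mathbb R$ by its second-order Taylor polynomials at the two endpoints. Then $C^{-2}\le g''\le C^2$. Put

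$$
G(\Theta)=\sum_k\operatorname{tr}g(T_k^\top\Theta^kT_k),\qquad [\Delta]^2=\sum_k\|T_k^\top\Delta^kT_k\|^2 .
$$

The trace of a convex function of a symmetric matrix is convex. Applying this to $g(t)-t^2/(2C^2)$ and to $C^2t^2/2-g(t)$ shows that $G$ is $C^{-2}$-strongly convex and $C^2$-smooth in the norm $[\cdot]$.

Write $F_s=-\sum_k\log\det\Theta^k+\Phi$, where $\Phi$ is polyhedral. Let $\tilde\Theta$ minimize $\tilde F=G+\Phi$ over all symmetric tuples. The functions $\tilde F$ and $F_s$ differ by a constant on the open set

$$
\mathcal O=\{\Theta:\ C^{-1}I\prec T_k^\top\Theta^kT_k\prec CI\text{ for all }k\}.
$$

(a) If $d(\Theta_s,M)\le B$, then $\Theta_s\in\mathcal O$ by Lemma 3.2. So $\Theta_s$ is a local minimizer of $\tilde F$, and it equals $\tilde\Theta$.

Suppose instead that $d(\tilde\Theta,M)\le B$. Let $V^k$ minimize $-\log\det+\psi^k_{\tilde\Theta}$. Lemma 3.2 gives $V\in\mathcal O$. Hence $V^k$ also minimizes the strictly convex function $\operatorname{tr}g(T_k^\top\cdot\,T_k)+\psi^k_{\tilde\Theta}$. The minimizer of that function is $\tilde\Theta^k$. Thus $\tilde\Theta\in\mathcal O$, so $\tilde\Theta$ is a local minimizer of $F_s$ and equals $\Theta_s$.

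(b) The function $\Phi$ is $2^{O(\Lambda)}$-Lipschitz. By strong convexity, $\tilde\Theta$ lies in a box of radius $2^{O(\Lambda)}$ about the origin. Let $q$ be the piecewise linear interpolant of $t^2$ at the points $0$ and $\pm2^j$, $|j|\le J$, where $J$ is a large multiple of $\Lambda$. Then

$$
t^2\le q(t)\le2t^2+4^{-J}\qquad\text{for }|t|\le2^J .
$$

Start from $\Theta^{(0)}=0$. Writing $\Delta=\Theta-\Theta^{(n)}$, let $\Theta^{(n+1)}$ approximately minimize, over the box,

$$
m_n(\Theta)=G(\Theta^{(n)})+\langle\nabla G(\Theta^{(n)}),\Delta\rangle+\frac{C^2}2\sum_{k,i,j}q\big((T_k^\top\Delta^kT_k)_{ij}\big)+\Phi(\Theta).
$$

Smoothness and convexity give $\tilde F\le m_n\le\tilde F+C^2[\Delta]^2+C^2Kp^24^{-J}$ on the box.

Let $\gamma_n=\tilde F(\Theta^{(n)})-\tilde F(\tilde\Theta)$, so that $[\tilde\Theta-\Theta^{(n)}]^2\le2C^2\gamma_n$. Evaluate $m_n$ at $\Theta^{(n)}+\alpha(\tilde\Theta-\Theta^{(n)})$ with $\alpha=1/(4C^4)$. This gives

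$$
\gamma_{n+1}\le(1-\alpha+2\alpha^2C^4)\gamma_n+\varepsilon=\Big(1-\frac1{8C^4}\Big)\gamma_n+\varepsilon,
$$

where $\varepsilon$ is the minimization error plus $C^2Kp^24^{-J}$. Since $\gamma_0\le2^{O(\Lambda)}$, it suffices to take $O(C^4\Lambda)$ steps with $\varepsilon=2^{-O(\Lambda)}$ small enough.

By Lemma 2.2, each step is a linear program with $K(p\Lambda)^{O(1)}$ nonzeros. Its constraints are dyadic, and all its variables can be bounded by $2^{O(\Lambda)}$. An error $\varepsilon'$ in its objective coefficients, constraints or output changes the value of $m_n$ by at most $2^{O(\Lambda)}\varepsilon'$. We may therefore round gradients and iterates to $O(\Lambda)$ bits, and carry out the step by bisection on the objective value. ∎

By part (a), $\min\{d(\Theta_s,M),B\}=\min\{d(\tilde\Theta,M),B\}$. This quantity can thus be approximated cheaply even when $M$ is a poor center.

### 4.2 Finding the center

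Let $f=F/K$ and $f^*=\min f$. Define

$$
h(M)=\min_\Theta\big\{f(\Theta)+(d(\Theta,M)-2p)_+\big\},
$$

and let $\sigma(M)$ be the average over $k$ of the optimal values of (6) with $s=1$. Both functions are finite and convex, being partial minima of jointly convex functions. Evaluating $\sigma$ requires only $K$ independent single-graph problems.

The fusion term of $f$ lies between $0$ and $d(\Theta,M)$, and $\sigma$ is obtained by replacing it with $2d(\Theta,M)$ and minimizing. Together with Theorem 1, this gives

$$
f^*\le h(M)\le\min_\Theta\{f(\Theta)+d(\Theta,M)\}\le\sigma(M),\qquad h(M^*)=f^*,\qquad\sigma(M^*)\le f^*+4p. \tag{7}
$$

**Lemma 4.2.** *Suppose that $\sigma(M)\le f^*+B$ and that the entries of $M$ have at most $\Lambda\ge L$ bits. Then computing $h(M)$ to within $2^{-\Lambda}$ is cheap at precision $\Lambda$.*

*Proof.* Put $d_s=d(\Theta_s,M)$ and $H(s)=f(\Theta_s)+s(d_s-2p)$. The function $H$ is a minimum of affine functions of $s$, so it is concave, with supergradient $d_s-2p$. Clearly $H\le h(M)$ on $[0,1]$. The optimality condition for the problem defining $h(M)$ supplies an $s\in[0,1]$ at which equality holds. Hence $h(M)=\max H$. Also $d_1\le B$, by (7).

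Fix $0<\zeta\le1$ and start from $[s_-,s_+]=[0,1]$. At the midpoint $s$, compute $\min\{d_s,B\}$ to within $\zeta$. Set $s_+=s$ if the computed value is at most $2p$, and set $s_-=s$ otherwise. Stop when $s_+-s_-\le\zeta$. Throughout,

$$
s_+=1\ \text{ or }\ d_{s_+}\le2p+\zeta,\qquad\text{and}\qquad s_-=0\ \text{ or }\ d_{s_-}\ge2p-\zeta .
$$

The supergradient inequalities give $H\le H(s_+)+\zeta$ to the right of $s_+$, and $H\le H(s_-)+\zeta$ to the left of $s_-$. On $[s_-,s_+]$ they give $H\le H(s_+)+2p\zeta$. Thus

$$
H(s_+)\le h(M)\le H(s_+)+(2p+1)\zeta .
$$

Finally, $d_{s_+}\le B$, so Lemma 4.1 approximates $\Theta_{s_+}$ and hence $H(s_+)$. ∎

**Theorem 2.** *cMGGM$(K,p,L)$ can be solved with $(pL)^{O(1)}$ calls to LP$\big(K(pL)^{O(1)},(pL)^{O(1)}\big)$ and additional time $K(pL)^{O(1)}$.*

*Proof.* By Lemma 2.3, $M^*$ lies in a known box of radius $2^{O(L)}$. The algorithm has three steps.

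*Step 1.* Minimize $\sigma$ over the box to within $1$. By (7), this gives a rational $\bar\sigma$ with $f^*\le\bar\sigma\le f^*+5p$.

*Step 2.* Minimize the convex function

$$
\bar h(M)=\max\{h(M),\ 2\sigma(M)-\bar\sigma-8p\}
$$

over the box to within $\gamma$. By (7), its minimum is $\bar h(M^*)=f^*$.

The function $\bar h$ can be evaluated cheaply at every $M$. An approximate value of $\sigma(M)$ certifies at least one of the inequalities $\sigma(M)\ge\bar\sigma+8p$ and $\sigma(M)\le\bar\sigma+9p$. In the first case, the second term of the maximum is at least $\sigma(M)\ge h(M)$, so $h$ is not needed. In the second case, $\sigma(M)\le f^*+B$, and Lemma 4.2 applies.

*Step 3.* Let $M$ be the center found, and let $\Theta'$ attain $h(M)$. Then

$$
F(\Theta')\le F(\hat\Theta)+K\gamma,\qquad d(\Theta',M)\le2p+\gamma .
$$

For a sufficiently small $\gamma=2^{-O(L)}$, (5) and Lemma 2.3 give $d(\hat\Theta,M)\le3p\le B$. Lemma 4.1 with $s=0$ now computes $\hat\Theta$ to within any prescribed $2^{-O(L)}$. By Lemma 2.3, this yields the required objective accuracy. ∎

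The number of coupled subproblems depends on $K$ only through $L\ge\log_2(Kp)$. The polynomial in $p$ is large, and the algorithm is intended as a complexity bound.

### 4.3 The case of two features

For $p=2$ no linear program is needed. The argument is the threshold decomposition of Hochbaum [18], with sorting in place of minimum cuts.

**Proposition 3.** *cMGGM$(K,2,L)$ can be solved in time $KL^{O(1)}$.*

*Proof.* Put $\theta_k=\Theta^k_{12}$ and $v_k=S^k_{11}S^k_{22}$. For fixed $\theta_k$, the optimal diagonal of $\Theta^k$ makes the inverse $W^k$ have the same diagonal as $S^k$, and

$$
W^k_{12}=-\frac{2v_k\theta_k}{1+\sqrt{1+4v_k\theta_k^2}} .
$$

So (1) reduces to $\sum_kf_k(\theta_k)+2\phi(\theta)$, where $f_k'=2(S^k_{12}-W^k_{12})$. On the range $|\theta_k|\le2^{O(L)}$ given by Lemma 2.3, each $f_k$ is $2^{O(L)}$-Lipschitz and $2^{-O(L)}$-strongly convex.

Restrict $\theta$ to a sufficiently fine grid of mesh $2^{-O(L)}$. Let $a_k(t)$ be the slope of $f_k+2\mu_1|\cdot|$ between the grid point $t$ and its successor. We round these slopes to $O(L)$ bits, finely enough to keep them increasing in $t$ and to make the objective error negligible. Up to an additive constant and the factor given by the mesh, the objective is $\sum_tE_t(\{k:\theta_k>t\})$, where

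$$
E_t(U)=\sum_{k\in U}a_k(t)+2\mu_2|U|(K-|U|).
$$

Let $U$ minimize the submodular function $E_t$. For $t'>t$ and any $U'$,

$$
E_{t'}(U'\cap U)-E_{t'}(U')\le E_t(U'\cap U)-E_t(U')\le E_t(U)-E_t(U\cup U')\le0 .
$$

Likewise $E_{t'}(U'\cup U)\le E_{t'}(U')$ for $t'<t$. Hence some optimal $\theta$ has level set $U$ at $t$.

Take $t$ in the middle of the grid, and recurse on $U$ with the upper half and on its complement with the lower half. In each subproblem the fusion term depends only on the number of classes selected, so sorting the $a_k(t)$ finds a minimizer. The recursion has $O(L)$ levels, and each class occurs once per level. ∎

## 5 The hardness of the cMGGMs

We first express a linear program as a flow problem in a network with three ports per node. We then realize each node by one class, whose ports are its three off-diagonal entries.

### 5.1 Networks with equal splitting

A *network* consists of nodes, each of which is a *junction* or a *splitter*. Every node has three ports, labeled $12$, $13$ and $23$. A *wire* joins two ports with the same label at distinct nodes. Each port belongs to at most one wire, and the remaining ports are *closed*. At most one port of each wire is *bounded*, with a parameter $\ell\in\{0,1\}$.

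A *flow* assigns an inflow $x^k_e\in\mathbb R$ to port $e$ of node $k$, subject to the following conditions:

- $x^k_{12}+x^k_{13}+x^k_{23}=0$ at every node, and $x^k_{13}=x^k_{23}$ at every splitter;
- $x^k_e+x^l_e=0$ on every wire, and $x^k_e=0$ at every closed port;
- $x^k_e\le-\ell$ at every bounded port.

A *$\xi$-flow* satisfies each condition to within $\xi$. These networks are a variant of Itai's homologous flows [13].

An *elementary system* consists of homogeneous equations that set a signed sum of at most three variables to zero, together with some bounds $y_i\ge\ell_i\in\{0,1\}$. A variable may be repeated in an equation, and every variable occurs in some equation.

**Lemma 5.1.** *From an elementary system with $m$ equations, one can construct in nearly linear time a network with $O(m)$ nodes and a designated port for each variable, such that:*

*(a) every solution $y$ is the vector of designated inflows of a flow $x$ with $\|x\|\le O(m^2)\|y\|_\infty$;*

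*(b) the designated inflows of every $\xi$-flow satisfy the system to within $O(m)\xi$.*

*Proof.* Two ports with different labels can be connected through a junction whose third port is closed, so we may ignore the restriction on labels. The *drain* is a path of junctions, closed at both ends, with one junction for each wire attached to it.

A splitter that receives $y$ at port $13$ emits $-y$ at port $23$ and $2y$ at port $12$. A splitter that receives $2y$ at port $12$ emits $y$ at both other ports. Thus a constant number of nodes can negate or duplicate a value. Unused outputs are sent to the drain.

Each variable starts as a wire leaving the drain. Its bound is placed at the drain end, and the other end is its designated port. Duplicate the variable until there is one copy per occurrence, and negate copies as needed. Each equation is a junction that receives its terms, with unused ports closed.

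A solution $y$ determines all values outside the drain, and they are at most $2\|y\|_\infty$ in absolute value. Conservation at the other nodes shows that the total inflow to the drain is zero. Partial sums along the drain therefore complete the flow, which proves (a). Each negation or duplication passes on an incoming error with gain one and adds $O(\xi)$, which proves (b). ∎

### 5.2 Realizing a network with three features

Take a network with $K$ nodes, and assume for now that $\mu_1+K\mu_2\le1/100$. For $0<\eta\le1/4$, put

$$
r=\big(\sqrt{1+\eta},\ \sqrt{1+\eta},\ 1/\sqrt{1+\eta}\big)^\top,\qquad a=(1,-1,0)^\top,
$$

$$
Q^k=\begin{cases}\mathbf 1\mathbf 1^\top+\eta^2I,&k\text{ a junction},\\ rr^\top+\eta aa^\top+\eta^2I,&k\text{ a splitter}.\end{cases}
$$

In both cases $\eta^2I\preceq Q^k\preceq4I$, all off-diagonal entries equal $1$, and the entries are rational when $\eta$ is.

**Lemma 5.2.** *Let $\Delta$ be symmetric with zero diagonal and off-diagonal entries $x=(x_{12},x_{13},x_{23})$. Up to absolute constant factors, $\operatorname{tr}(Q^k\Delta Q^k\Delta)$ equals*

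$$
(x_{12}+x_{13}+x_{23})^2+\eta(x_{13}-x_{23})^2+\eta^2\|x\|^2,
$$

*where the middle term is omitted for a junction.*

*Proof.* Put $n=x_{12}+x_{13}+x_{23}$, and note that $\|\Delta\mathbf 1\|^2=n^2+\|x\|^2$. For a junction, the trace is $4n^2+2\eta^2\|\Delta\mathbf 1\|^2+\eta^4\|\Delta\|^2$. For a splitter it is

$$
(r^\top\Delta r)^2+2\eta(r^\top\Delta a)^2+2\eta^2\|\Delta r\|^2+\eta^2(a^\top\Delta a)^2+2\eta^3\|\Delta a\|^2+\eta^4\|\Delta\|^2 .
$$

Here $r^\top\Delta r=2(n+\eta x_{12})$ and $r^\top\Delta a=(x_{13}-x_{23})/\sqrt{1+\eta}$. Since $\|r-\mathbf 1\|\le\eta$, we have $\|\Delta r\|\ge\|x\|/2$. The last four terms are $O(\eta^2\|x\|^2)$. Both bounds follow. ∎

So the curvature of the log-determinant enforces the node equations. We use the penalty to enforce the remaining conditions.

For each label $e$, the wires and closed ports partition the nodes into groups $G_{e,1},G_{e,2},\dots$ of size at most two. Put

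$$
U_{e,j}=G_{e,1}\cup\dots\cup G_{e,j},\qquad U_{e,0}=\emptyset,\qquad \tau=\frac{\eta^2}{4K}.
$$

Let $\bar\Theta^k$ have the same diagonal as $Q^k$, and set $\bar\Theta^k_e=1-j\tau$ for $k\in G_{e,j}$. The difference $\bar\Theta^k-Q^k$ has spectral norm at most $\eta^2/2$. Hence

$$
\tfrac12Q^k\preceq\bar\Theta^k\preceq2Q^k,\qquad \tfrac18I\preceq\bar W^k:=(\bar\Theta^k)^{-1}\preceq2\eta^{-2}I. \tag{8}
$$

The form $\operatorname{tr}(Y\Delta Y\Delta)$ is monotone in $Y\succeq0$. Therefore $\|\Delta\|_{\bar W}^2$ is, up to absolute constants, the sum over the nodes of the expressions in Lemma 5.2.

Obtain $\theta_e\in\mathbb R^K$ from $\bar\Theta_{[e]}$ by adding $\tau/2$ at each bounded port. This preserves all signs and strict inequalities, so $z(\theta_e)\in\partial\phi(\bar\Theta_{[e]})$. The superlevel sets of $\theta_e$ are the sets $U_{e,j}$, and the sets $U_{e,j-1}\cup\{k\}$ for bounded ports with $k\in G_{e,j}$.

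Let $o_e\in\mathbb R^K$ equal $-\ell$ at each bounded port, $\ell$ at the other end of its wire, and $0$ elsewhere. For $\delta>0$, define the data

$$
S_{[ii]}=\bar W_{[ii]},\qquad S_{[e]}=\bar W_{[e]}-z(\theta_e)+\delta o_e. \tag{9}
$$

From now on we identify a vector of inflows with a tuple of symmetric matrices with zero diagonals.

**Proposition 4.** *There is an absolute constant $c\ge2$ with the following property. Let $R\ge1$ and $0<\delta\le\min(\mu,\sqrt\eta)/(cKR)$. Then $S^k\succeq I/12$ for all $k$. If the network has a flow $x^*$ with $\|x^*\|\le R$, then*

$$
\hat x=(\hat W-\bar W)/\delta
$$

*is a $c\sqrt\eta R$-flow, and $\|\hat x\|\le c\|x^*\|$.*

*Proof.* By (8) and (9), $S^k\succeq(\tfrac18-\tfrac4{100})I\succeq I/12$. By (2), $\hat x$ has zero diagonals.

The vector $o_e$ sums to zero on every group. So Lemma 2.1 and the dual feasibility of $\hat W$ give

$$
\sum_{k\in U_{e,j}}\hat x^k_e\le0,\qquad\text{and}\qquad\sum_{l\in U_{e,j-1}}\hat x^l_e+\hat x^k_e\le-\ell\ \text{ at each bounded port with }k\in G_{e,j}. \tag{10}
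$$

Summation by parts gives

$$
\langle\bar\Theta,\hat x\rangle=2\sum_{e,j}\tau_{e,j}\sum_{k\in U_{e,j}}\hat x^k_e\le0. \tag{11}
$$

Here $\tau_{e,j}=\tau$, except for the last group of each label, where $\tau_{e,j}=1-j\tau\ge\tau$.

The flow $x^*$ also satisfies (10), with equality in the first family. Hence $\langle\bar\Theta,x^*\rangle=0$. By Lemma 5.2, there is an absolute $c_1$ such that $\|\delta x^*\|_{\bar W}\le c_1\delta\eta\|x^*\|$, which is at most $1/4$ when $c$ is large. Thus $\bar W+\delta x^*$ is positive definite. Since $K\delta(R+1)\le\mu$, the converse in Lemma 2.1 shows that it is dual feasible.

Compare the log-determinants of $\hat W$ and $\bar W+\delta x^*$. By (3) and (4),

$$
\Omega_{\bar W}(\delta\hat x)-\delta\langle\bar\Theta,\hat x\rangle\le\Omega_{\bar W}(\delta x^*)\le c_1^2\delta^2\eta^2\|x^*\|^2. \tag{12}
$$

Both terms on the left are nonnegative, so each obeys this bound.

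For the first term, (4) gives $\|\hat x\|_{\bar W}\le2c_1\eta\|x^*\|$. By Lemma 5.2, $\|\hat x\|=O(\|x^*\|)$, and all node equations hold to within $O(\sqrt\eta R)$.

For the second term, (10) and (11) give

$$
\Big|\sum_{k\in U_{e,j}}\hat x^k_e\Big|\le\frac{c_1^2\delta\eta^2R^2}{2\tau}=2c_1^2K\delta R^2=O(\sqrt\eta R).
$$

Differences of consecutive sums give the conditions on wires and closed ports. The second family in (10) gives the bounds. ∎

**Theorem 5.** *Given an instance of LP$(N,L)$, one can construct in time $NL^{O(1)}$ an instance of cMGGM$(K,3,O(L))$ with $K=O(NL)$ and positive definite $S^k$. Any solution of it yields a solution of the linear program in time $NL^{O(1)}$. The parameters $\mu_1,\mu_2$ may be any prescribed positive rationals with $O(L)$ bits.*

*Proof.* Multiplying $S,\mu_1,\mu_2$ by a common factor only rescales the solution. So we may assume that $\mu_1+K\mu_2\le1/100$. For an integer $J\ge3$ chosen below, consider

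$$
Ax=tb,\quad x+x'=t\mathbf 1,\quad t+u=v,\quad w=2^Ju,\qquad x,x'\ge0,\quad u\ge0,\quad v\ge1. \tag{13}
$$

Expand the coefficients in binary, and introduce variables for successive doublings and for partial sums. This turns (13) into an elementary system with $m=O(NL+J)$ equations. Apply Lemma 5.1 to it.

The system always has the solution $x=x'=0$, $t=0$, $u=v=1$. This gives a flow of norm $O(m^2)2^J$.

If the linear program is feasible, there is also a solution with $t=v=1$ and $u=w=0$. Its doubling chain for $w$ vanishes, so it gives a flow of norm at most $R_0=O(m^2)2^{O(L)}$, where the exponent does not depend on $J$.

Since $N\le2^L$, we can choose $J=O(L)$ with $2^J\ge8cR_0$. Choose $R=2^{O(L)}$ to exceed $2^J$ and both norm bounds. Then choose powers of two $\eta=2^{-O(L)}$, sufficiently small, and $\delta=2^{-O(L)}$ as in Proposition 4. The data (9) have $O(L)$ bits.

Let $\hat w$ be the inflow of $\hat x$ at the designated port of $w$. We use two facts.

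(i) If the linear program is feasible, then $\hat w\le cR_0\le2^{J-3}$, by Proposition 4.

(ii) A $2c\sqrt\eta R$-flow with $w\le2^{J-2}$ yields a point of $[0,1]^n$ with residual at most $2^{-L}$. Indeed, by Lemma 5.1, its designated inflows satisfy (13) to within $2^{O(L)}\sqrt\eta$. For small $\eta$ this forces $u\le1/3$ and $t\ge1/2$. Clipping $x/t$ to $[0,1]^n$ then leaves a residual of at most $2^{O(L)}\sqrt\eta\le2^{-L}$.

By (5) and Lemma 2.3, a solution of (1) at a sufficiently large precision $O(L)$ determines $\hat x$ to within $\sqrt\eta/3$ in each entry, after $K$ inversions of $3\times3$ matrices. The result is a $2c\sqrt\eta R$-flow. If its value of $w$ is at most $2^{J-2}$, output the point from (ii). Otherwise report infeasibility, which is correct by (i). ∎

### 5.3 Exact screening of one edge

The common blocks of $\hat\Theta$ are found by testing $S_{[ij]}\in\mathcal Z$ [1], and each test amounts to one sort. The next result shows that an equally fast exact test for individual edges would decide linear feasibility in nearly linear time.

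**Theorem 6.** *Given an instance of LP$(N,L)$, one can construct in time $NL^{O(1)}$ an instance of (1) with $p=4$, $K=O(NL)$ and positive definite data of $O(L)$ bits, together with an index $j\le3$, such that:*

*(a) $\hat\Theta_{[j4]}=0$ if $Ax=b$ has a solution in $[0,1]^n$;*

*(b) $\hat\Theta_{[j4]}\ne0$ if every $x\in[0,1]^n$ has $\|Ax-b\|_\infty>2^{-L}$.*

*Proof.* Start from the normalized instance of Theorem 5, with fitted covariances $\hat W=\bar W+\delta\hat x$. Let the designated port of $w$ be entry $ij$ of class $k_0$, and let $i'$ be the third feature. Put $\beta=\eta^2/200$, and add a fourth feature with

$$
\begin{aligned}
S_{[44]}&=\mathbf 1+\beta^2S^{k_0}_{ii}e_{k_0},&
S_{[i4]}&=\beta S^{k_0}_{ii}e_{k_0}-z(-e_{k_0}),\\
S_{[i'4]}&=\beta\bar W^{k_0}_{ii'}e_{k_0},&
S_{[j4]}&=\beta\big(\bar W^{k_0}_{ij}+\delta2^{J-2}\big)e_{k_0}-\mu_1\mathbf 1 .
\end{aligned}
$$

By (8), the new off-diagonal entries are at most $3/100$ in absolute value. The old blocks are at least $I/12$ and $S^k_{44}\ge1$, so the Schur complements are positive. The new matrices are therefore positive definite.

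Extend $\hat W$ to a tuple $W^+$ as follows. In class $k_0$, feature $4$ is $\beta$ times feature $i$ plus independent noise of variance one. In all other classes it is independent noise of variance one. The inverse tuple $\Theta^+$ keeps the old off-diagonal entries and has

$$
\Theta^+_{[i4]}=-\beta e_{k_0},\qquad\Theta^+_{[i'4]}=\Theta^+_{[j4]}=0 .
$$

Conditions (2) hold on the diagonal and at the old pairs. They hold at $i4$, where $W^+-S$ equals $z(-e_{k_0})$. They also hold at $i'4$, where the only nonzero entry of $W^+-S$ has size at most $\beta\delta cR\le\mu_1$. Thus $\Theta^+$ is the unique minimizer subject to $\Theta_{[j4]}=0$.

It follows that the unconstrained minimizer vanishes at $j4$ exactly when

$$
W^+_{[j4]}-S_{[j4]}=z(\mathbf 1)+\beta\delta\big(\hat w-2^{J-2}\big)e_{k_0}\in\mathcal Z .
$$

We have $K\beta\delta|\hat w-2^{J-2}|\le2\beta\mu\le\mu$. By Lemma 2.1, the membership holds exactly when $\hat w\le2^{J-2}$. Facts (i) and (ii) in the proof of Theorem 5 give (a) and (b). ∎

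### 5.4 The equivalence

**Theorem 7.** *Let $\alpha\ge1$ and fix an integer $p_0\ge3$. The following statements are equivalent.*

*(a) LP$(N,L)$ can be solved in time $N^\alpha L^{O(1)}$.*

*(b) cMGGM$(K,p,L)$ can be solved in time $K^\alpha(pL)^{O(1)}$, for all $p$.*

*(c) cMGGM$(K,p_0,L)$ can be solved in time $K^\alpha L^{O(1)}$.*

*Proof.* Theorem 2 shows that (a) implies (b), and (c) is a special case of (b).

Suppose that (c) holds. Add $p_0-3$ features with unit variances and zero covariances to the instance of Theorem 5. By (2), the new solution is the old one extended by an identity block. The recovery step of Theorem 5 is unchanged, so (a) follows. ∎

## 6 Conclusion

For every fixed $p\ge3$, high-accuracy estimation of the cMGGMs has the same worst-case exponent in $K$ as sparse linear programming has in its number of nonzeros. An ADMM or semismooth Newton method that always finished after $L^{O(1)}$ operations, each nearly linear in $K$, would solve all sparse linear programs in nearly linear time. Conversely, any better exponent for sparse linear programming transfers to the cMGGMs. A better exponent for three features also transfers to all $p$, at a cost polynomial in $p$.

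The lower bounds are reductions, and they use ill-conditioned data. Their condition numbers are polynomial in $N$ when $L=O(\log N)$. They are compatible with fast convergence on well-conditioned data, and with safe screening rules that find only some of the zeros. We have not determined the optimal dependence on $p$, or whether the metrics of Theorem 1 are useful preconditioners in practice.
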